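\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\T}{\mathsf{T}}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{coro}{Corollary}

\begin{document}
\title[Ill-posedness of pressure recovery for Bingham flows]{Ill-posedness of pressure and stress recovery for planar Bingham flows with smooth forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

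\begin{abstract}
In a connected yielded region of a steady Bingham flow, the body force determines the plastic stress and, up to a constant, the pressure. We prove that in two dimensions these quantities cannot be recovered in a stable way, even from smooth data. In any bounded Lipschitz domain with no-slip boundary, we construct two sequences of forces with the same limit in $C^\infty$ whose flows have connected yielded regions and shear a fixed square in opposite directions, at rates tending to zero. Their pressure drops differ by any prescribed amount. Hence no selection of the pressure or of the stress is continuous in the force, and the threshold for exact $L^1$--penalization of incompressibility is discontinuous. Moreover, given any sequence of pressure approximations that depend continuously on the force, and any rate tending to zero, there is a smooth force with a smooth solution for which that rate fails in $L^1$ of the yielded region. This applies to the Huber regularization and to the quadratic penalization.
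\end{abstract}
\maketitle

\section{Introduction}
Numerical methods for Bingham fluids either keep the nondifferentiable yield term, as augmented Lagrangian, proximal and primal--dual algorithms do \cite{BM,GLT,TMP}, or smooth it so that Newton-type solvers apply \cite{DlRG}. For the velocity, both approaches come with error bounds. The velocity is a Lipschitz function of the force, the usual regularizations have an error of at most square-root order in their parameter \cite{FN,GLT}, and the accelerated dual method of \cite{TMP} has error $O(1/k)$ after $k$ steps.

Much less is known about the pressure. Gonz\'alez-Andrade, L\'opez-Ord\'o\~nez and Merino \cite{GLM} penalize the incompressibility condition in the Huber regularized model, with a fixed regularization parameter. They recover the pressure as the multiplier of an exact $L^1$--penalization and as a limit in the quadratic penalization. They also stress the need for a sharp a priori estimate of the parameter from which the first penalization is exact. For the Stokes problem, the quadratic penalization recovers the pressure with first order \cite[Ch.~I]{GR}.

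We ask how much of this survives for the Bingham model itself. It is classical that the stress and the pressure need not be unique in the plug zones \cite{DL}. This alone is no obstruction to their recovery, since the admissible pressures form a convex set and agree, up to constants, in a connected yielded region. One could therefore expect that some choice of the pressure is stable, and that some method computes it with a definite rate when the data are smooth.

We show that both expectations are false for steady planar flows with no-slip boundary conditions. Theorem \ref{th:main} gives pairs of forces, arbitrarily close in $C^\infty$, which shear the same square in opposite directions. Each force determines the pressure drop between this square and a fixed vortex, and the two drops differ by a prescribed amount. Thus no rule for selecting the pressure is continuous, and no continuous estimate of the exact penalization parameter is sharp. Theorem \ref{th:slow} shows that no sequence of approximations that are continuous in the force has a convergence rate for the pressure valid for all smooth forces. This holds even if the error is measured only in the yielded region and the solution is smooth. The closest study we know is that of Frigaard and Nouar \cite{FN}, who examine the errors of particular regularizations. We are not aware of an earlier obstruction that is independent of the method.

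Our forces are specially constructed, and the instability passes through thin bands in which the shear rate is very small. We do not claim that it is generic, and it does not concern the velocity. We also leave open whether the exact penalization parameter is finite for every smooth planar force.

The construction uses two classical tools of plasticity, Airy stress functions and rigid blocks sliding along shear bands \cite{Hill}. We arrange infinitely many bands at the yield limit inside a plug, each one ending on the next. Unloading a band by $s$ requires unloading the next one only by about $s^2$, so the infinite cascade leaves the stress undetermined. An arbitrarily small change at its far end sets the bands in motion and fixes the stress in the first one. Finite chains of this kind underlie facial reduction \cite{BW} and the H\"older exponents $2^{-d}$ in Sturm's error bounds for matrix inequalities \cite{Sturm}, from which we borrow the idea. Our contribution is to realize an infinite chain in a smooth Bingham flow, and to make two such chains compete for the same region.

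Section \ref{s:sys} recalls the optimality system and its penalizations. Section \ref{s:bands} constructs the cascade. Section \ref{s:rec} proves the discontinuity of the pressure, and Section \ref{s:conv} the absence of convergence rates. Two auxiliary constructions are given in the Appendix.

\subsection{Preliminaries}
Throughout, $\Omega\subset\R^2$ is a bounded Lipschitz domain, $\mu,g>0$ are fixed, and $V=\{\bv\in\mathbf H^1_0(\Omega):\Div\bv=0\}$. We fix a closed disc $D_0\subset\Omega$ and denote by $\mathcal C$ the Fr\'echet space of smooth vector fields supported in $D_0$. Convergence in $C^\infty$ means uniform convergence of all derivatives. A property holds \emph{near} a set if it holds in an open neighborhood of it.

We write $\E\bv=\frac12(\nabla\bv+\nabla\bv^\top)$ and $\curl\psi=(\psi_y,-\psi_x)$, and use the Frobenius norm for matrices. An orthonormal basis of the traceless symmetric matrices is
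\[
\Sh=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\mathsf N=\frac1{\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
For a smooth function $\phi$ we set $\D\phi=\phi_{xy}\Sh+\frac12(\phi_{xx}-\phi_{yy})\mathsf N$. With $\kappa=g/(2\sqrt2)$ we have
\begin{gather}
g\Div\D\phi=\nabla(\kappa\Delta\phi),\label{airy}\\
|\Sh-\D\phi|\le1\quad\Longleftrightarrow\quad|\D\phi|^2\le2\phi_{xy}.\label{disc}
\end{gather}

\section{Optimality system for Bingham flows and its penalizations}\label{s:sys}
The velocity $\bu$ of the flow driven by $\ff\in\mathbf L^2(\Omega)$ is the unique minimizer in $V$ of
\[
J(\bv)=\mu\int_\Omega|\E\bv|^2+g\int_\Omega|\E\bv|-\int_\Omega\ff\cdot\bv .
\]
A field $\bu\in V$ is this minimizer if and only if there are a symmetric matrix field $\bq$ and a function $p\in L^2(\Omega)$ such that \cite[Ch.~VI]{DL}
\begin{subequations}\label{sys}
\begin{gather}
-\Div(2\mu\E\bu+g\bq)+\nabla p=\ff,\label{sys1}\\
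|\bq|\le1,\qquad\E\bu=|\E\bu|\,\bq\quad\text{a.e.}\label{sys2}
\end{gather}
\end{subequations}
We call any such $\bq$ a \emph{multiplier} and any such $p$ a \emph{pressure} for $\ff$. The plastic stress is $g\bq$. We do not normalize the mean of $p$.

\begin{defi}
A \emph{smooth state} is a pair $(\bu,\bq)$ of smooth, compactly supported fields on $\R^2$ that satisfy $\Div\bu=0$ and \eqref{sys2}. Its \emph{yielded set} is $Y(\bu)=\{\E\bu\ne0\}$. A \emph{smooth solution} is a smooth state together with any $p\in C_c^\infty(\R^2)$. Its \emph{force} is defined by \eqref{sys1}.
\end{defi}

If a smooth solution is supported in $\Omega$, then $\bu$ is the velocity for its force. Let $(\bq',p')$ be any other multiplier and pressure for that force. Then \eqref{sys2} gives $\bq'=\bq$ in $Y(\bu)$, and \eqref{sys1} gives $\nabla(p'-p)=0$ there. Hence
\begin{equation}\label{uniq}
Y(\bu)\text{ connected}\quad\Longrightarrow\quad\bq'=\bq\ \text{ and }\ p'-p\text{ is constant in }Y(\bu).
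\end{equation}
Translations and the scaling $(r\bu(\cdot/r),\bq(\cdot/r),p(\cdot/r))$ preserve smooth solutions, the force becoming $r^{-1}\ff(\cdot/r)$. We may therefore carry out our constructions in any fixed disc and move them into $D_0$ afterwards.

\subsection{Exact Penalization}
Let $\sigma_0(\ff)\in[0,\infty]$ be the infimum of all $\sigma\ge0$ for which the velocity $\bu$ minimizes $J_\sigma(\bv)=J(\bv)+\sigma\|\Div\bv\|_{L^1}$ over $\mathbf H^1_0(\Omega)$. The following standard fact is the unregularized form of the optimality condition used in \cite{GLM}.

\begin{prop}\label{p:exact}
The velocity $\bu$ minimizes $J_\sigma$ if and only if $\ff$ has a pressure with $\|p\|_{L^\infty}\le\sigma$.
\end{prop}
\begin{proof}
All terms of $J_\sigma$ are convex and continuous, so the sum and chain rules for subdifferentials apply \cite[Ch.~I]{ET}. Since $\Div\bu=0$, the inclusion $0\in\partial J_\sigma(\bu)$ means that
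\[
\int_\Omega(2\mu\E\bu+g\bq):\E\bv+\int_\Omega\zeta\Div\bv=\int_\Omega\ff\cdot\bv\qquad\forall\bv\in\mathbf H_0^1(\Omega)
\]
for some $\bq$ satisfying \eqref{sys2} and some $\zeta$ with $|\zeta|\le\sigma$. This is \eqref{sys1} with $p=-\zeta$.
\end{proof}

\subsection{Quadratic Penalization}
Let $\beta,\nu\in(0,\infty]$, not both infinite. In $J$ we replace $g|\E\bv|$ by its Huber regularization, whose derivative is $g\beta\E\bv/\max(g,\beta|\E\bv|)$, we add $\frac\nu2\|\Div\bv\|_{L^2}^2$, and we minimize over $\mathbf H^1_0(\Omega)$. Here $\beta=\infty$ means no regularization, and $\nu=\infty$ means that the constraint is kept. The minimizer $\bu'$ solves \eqref{sys1} with a field $\bq'$ and a pressure $p'=p_{\beta,\nu}$ of mean zero such that
\begin{equation}\label{approx}
\Div\bu'=-p'/\nu,\qquad|\bq'|\le1,\qquad\bq':\E\bu'\ge|\E\bu'|-\frac g{4\beta}.
\end{equation}
We measure pressure errors by $\|\pi\|_{L^1(Y)/\R}=\inf_{c\in\R}\|\pi-c\|_{L^1(Y)}$.

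\begin{prop}\label{p:quad}
The map $\ff\mapsto p_{\beta,\nu}$ is continuous from $\mathbf L^2(\Omega)$ to $L^2(\Omega)$. If $\ff$ is the force of a smooth solution $(\bu,\bq,p)$ supported in $\Omega$, and $Y=Y(\bu)$ is connected, then $\|p_{\beta,\nu}-p\|_{L^1(Y)/\R}\to0$ as $\beta,\nu\to\infty$.
\end{prop}
\begin{proof}
By monotonicity and Korn's inequality, $\bu'$ is a Lipschitz function of $\ff$. If $\nu<\infty$, so is $p'=-\nu\Div\bu'$. If $\beta<\infty$, then $\bq'$ is a Lipschitz function of $\E\bu'$, and we use the inequality $\|\pi\|_{L^2(O)/\R}\le C_O\|\nabla\pi\|_{H^{-1}(O)}$, valid in bounded Lipschitz domains $O$ \cite[Ch.~I]{GR}, with $O=\Omega$.

By \eqref{sys2} and \eqref{approx}, $(\bq-\bq'):\E(\bu-\bu')\ge\frac12|\E\bu||\bq-\bq'|^2-g/(4\beta)$. Testing the difference of the two equations with $\bu-\bu'$ gives
\begin{equation}\label{energy}
2\mu\|\E(\bu-\bu')\|_{L^2}^2+\frac g2\int_\Omega|\E\bu||\bq-\bq'|^2\le\frac{g^2|\Omega|}{4\beta}+\frac{\|p\|^2_{L^2}}{4\nu}.
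\end{equation}
Hence $p'\to p$ in $L^2(O)/\R$ for every Lipschitz domain $O\Subset Y$, and $p'$ stays bounded in $L^2(\Omega)$. We subtract from $p'-p$ its mean over a fixed disc in $Y$ and let $O$ exhaust $Y$.
\end{proof}

\section{Shear bands inside a plug zone}\label{s:bands}
We start from a vortex around a rigidly rotating plug of arbitrary shape. The proof is given in the Appendix.

\begin{lema}\label{l:base}
Let $P$ be the interior of a smooth Jordan curve. For every large disc $D$ centered at the origin there is a smooth state $(\bu_0,\bq_*)$ with $Y(\bu_0)=D\setminus\overline P$, such that $\bq_*=\Sh$ near the interior points of the horizontal segments of $\partial P$, and $\bq_*=-\Sh$ near those of the vertical segments.
\end{lema}

\begin{remark}\label{r:insert}
Let $\tilde\bq$ be smooth with $|\tilde\bq|\le1$. Let $0\le\zeta\le1$ be a cutoff that equals $1$ outside $P$ and vanishes in $P$ except in a thin boundary layer. Since $\E\bu_0=0$ in $P$, the pair $(\bu_0,\zeta\bq_*+(1-\zeta)\tilde\bq)$ is a smooth state. We say that $\tilde\bq$ has been \emph{inserted} in the plug. Let $X$ be a compact set that meets $\partial P$ only at interior points of horizontal segments. If the layer is thin enough, the new multiplier equals $\Sh$ near each point of $X\cap\overline P$ near which $\tilde\bq=\Sh$. The same holds for vertical segments and $-\Sh$.
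\end{remark}

The next lemma sets a band in motion, provided that it is at the yield limit and that both of its ends are already flowing.

\begin{lema}\label{l:open}
Let $(\bu,\bq)$ be a smooth state with connected yielded set $Y$. Let $U$ be an open rectangle parallel to the axes, with two opposite closed sides (its \emph{ends}) contained in $Y$. Assume that $\bq=\Sh$ near $\overline U\setminus Y$, or that $\bq=-\Sh$ near $\overline U\setminus Y$. Then, for small $t>0$, there are smooth states $(\bu_t,\bq_t)$ with $Y(\bu_t)=Y\cup U$ that converge to $(\bu,\bq)$ in $C^\infty$ as $t\to0$. Moreover, $\bq_t=\bq$ outside a compact subset of $Y$, and $\bu_t=\bu$ outside the convex hull of $Y$.
\end{lema}
\begin{proof}
By a rotation and a change of sign of the state, we may assume that $U=(x_0,x_1)\times(y_0,y_1)$ has vertical ends and that the sign is $+$. Join the right end to the left end by a polygonal path $\gamma\subset Y$, and let $C\subset Y$ be the union of $\gamma$ and the two ends. For $y_0<\tau<y_1$, let $\gamma_\tau$ be the closed curve that runs straight from $(x_0,\tau)$ to $(x_1,\tau)$ and returns along the right end, $\gamma$ and the left end. Take a smooth $h\ge0$ that is positive exactly on $(y_0,y_1)$, and put
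\[
\psi(x,y)=\int_{y_0}^{y_1}h(\tau)\,\ind(\gamma_\tau;(x,y))\,(y-\tau)\,d\tau ,
\]
where $\ind$ is the winding number. This function vanishes outside the convex hull of $C$. Near a point outside $C\cup\overline U$ the winding numbers are constant, so $\psi$ is affine. Near a point of $\overline U\setminus C$ they have the form $c(\tau)+1_{\{y>\tau\}}$, so $\psi$ is the sum of an affine function and $\int h(\tau)(y-\tau)_+\,d\tau$. Thus $\psi$ is smooth outside $C$, and there
\[
\E\curl\psi=m\,\Sh,\qquad m=2^{-1/2}h(y)1_U .
\]

Let $\zeta$ be smooth, equal to $0$ near $C$ and to $1$ outside a compact subset of $Y$. Set $\bu_t=\bu+t\curl(\zeta\psi)$. By hypothesis, there is a compact $C'\subset Y$ such that $\zeta=1$ outside $C'$ and $\bq=\Sh$ in $\overline U\setminus C'$. Therefore
\[
\E\bu_t=(|\E\bu|+tm)\,\bq\quad\text{outside }C'.
\]
Near $C'$, $|\E\bu_t|$ is bounded away from zero for small $t$. Hence $Y(\bu_t)=Y\cup U$. We define $\bq_t=\E\bu_t/|\E\bu_t|$ in $Y$ and $\bq_t=\bq$ outside $C'$. The two definitions agree in $Y\setminus C'$, and all the assertions follow.
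\end{proof}

We say that $U$ has been \emph{opened}. The new yielded set is connected. For any other rectangle $U'$, the hypothesis on $\bq$ near $\overline{U'}\setminus Y$ is preserved, because $\bq$ changes only in a compact subset of $Y$. So finitely many rectangles can be opened in succession, with an arbitrarily small total change in $C^\infty$.

\subsection{An infinite cascade of bands}
Fix $A,B\in C_c^\infty(\R)$ with the following properties.
\begin{itemize}
\item $A$ is supported in $[-20,61]$ and $A'=a^2$ on $(-\infty,60.5]$, where $a$ is smooth, is supported in $[-20,59.5]$ and equals $1$ on $[-16,59]$.
\item $B$ is odd, is supported in $[-8,8]$ and satisfies $B'=1-b^2\ge-\frac12$, where $b$ is smooth and even, $b=0$ on $[-2,2]$, and $b>0$ outside $(-3,3)$.
\end{itemize}
Such a $B$ exists: we need $b=1$ outside $(-8,8)$ and $\int_2^8b^2=8$, which is compatible with $b^2\le\frac32$. Consider the similarity $\Theta(x,y)=(60+y/2,\,x/2)$ and the sets
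\begin{gather*}
R_0=[-20,61]\times[-8,8],\qquad L_0=\{|y|<\tfrac12\},\\
U_0=L_0\cap\{x<60\},\qquad W_0=\{|y|\le1,\ x\le60.5\}.
\end{gather*}
Let $R_j,L_j,U_j,W_j$ be their images under $\Theta^j$, for $j\ge0$. The half-strips $U_j$ are the bands. They are horizontal for even $j$ and vertical for odd $j$.

The map $\Theta^2(x,y)=(60+x/4,\,30+y/4)$ is a homothety with center $(80,40)$. Moreover, $R_1=[56,64]\times[-10,30.5]$ and $R_2=[55,75.25]\times[28,32]$. This gives the following facts.
\begin{enumerate}[(G1)]
\item $R_j\subset\Pi:=[55,80]\times[-10,40]$ for $j\ge1$, and $R_j\subset\{y\ge27\}$ for $j\ge2$.
\item $L_j\cup W_j$ lies in $\{29\le y\le40\}$ for even $j\ge2$, in $\{59\le x\le80\}$ for odd $j$, and in $\{x\ge74\}$ for odd $j\ge3$.
\item If $i\ge j+2$, then $R_i\cap W_j=\emptyset$ and $\dist(R_j,L_i\cup W_i)\ge2^{-j}$.
\item The closed end of $U_j$ lies in $U_{j+1}$, and $W_j$ contains the $2^{-j-1}$--neighborhood of $U_j$.
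\end{enumerate}
By similarity, it suffices to check (G3) and (G4) for $j=0$, where (G3) follows from (G1) and (G2). For $0<s<1$ we define
\[
\varphi(x,y)=A(x)B(y),\qquad s_j=s^{(3/2)^j},\qquad\Phi=\sum_{j\ge0}s_j4^{-j}\varphi\circ\Theta^{-j}.
\]

\begin{lema}\label{l:cascade}
We have $\Phi\in C_c^\infty(\R^2)$, $|\D\Phi|\le C\sum_js_j1_{R_j}$, and $\Phi\to0$ in $C^\infty$ as $s\to0$. If $s$ is small, then $|\Sh-\D\Phi|\le1$ on $\bigcup_jW_j$.
\end{lema}
\begin{proof}
The $j$-th term is supported in $R_j$. Its Hessian is bounded by $Cs_j$ and its $C^k$--norm by $C_k2^{jk}s_j$. This proves the first sentence.

Both sides of the second inequality in \eqref{disc} are preserved by $\phi\mapsto4\phi\circ\Theta$. By (G3), only the terms $j-1,j,j+1$ contribute on $W_j$. It therefore suffices to prove that inequality on $W_0$ for
\[
\phi=4s_{j-1}A(60+\tfrac y2)B(\tfrac x2)+s_jA(x)\,y+\tfrac14s_{j+1}A(2y)B(2x-120),
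\]
where $s_{-1}=0$. For $|y|\le1$ we have $A'(60+\frac y2)=0$ and $A'(2y)=1$. Hence
\[
\phi_{xy}=s_ja(x)^2+s_{j+1}B'(2x-120)\quad\text{on }W_0.
\]
The first term of $\phi$ vanishes for $|x|\ge16$ and the third one for $x\le56$. There are three cases.
\begin{itemize}
\item If $x\le-16$, then $\phi_{xy}=s_ja^2$ and $|\D\phi|^2=s_j^2a^2(a^2+y^2a'^2)\le Cs_j^2a^2$.
\item If $-16\le x\le59$, then $\phi_{xy}\ge s_j-Cs_j^{3/2}$ and $|\D\phi|^2\le Cs_j^{4/3}$.
\item If $59\le x\le60.5$, then $\phi_{xy}\ge s_j^{3/2}$ and $|\D\phi|^2\le Cs_j^2$.
\end{itemize}
The constants do not depend on $j$, and $s_j\le s$. So \eqref{disc} holds for small $s$.
\end{proof}

Between the bands we make room for such a perturbation by lowering the stress.

\begin{lema}\label{l:slack}
Let $K\subset K'\subset\R^2$, and let $Z_j$, $j\ge0$, be uniformly bounded sets with
\begin{equation}\label{sep}
\dist(Z_j\setminus K',K)\ge2^{-j-2}.
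\end{equation}
Let $\T$ be a field of traceless symmetric matrices with $|\T|\le C_0\sum_js_j1_{Z_j}$ in $\R^2$ and $|\Sh-\T|\le1$ on $K'$. If $s$ is small, there are smooth functions $0\le\chi_N\le\chi\le\frac12$ such that:
\begin{enumerate}[(a)]
\item $|(1-\chi)\Sh-\T|\le1$ in $\R^2$;
\item $\chi_N\to\chi$ in $C^\infty$ as $N\to\infty$, and $\chi\to0$ in $C^\infty$ as $s\to0$;
\item $\chi_N$ is supported in the union, over $j\le N$, of the closed $2^{-j-3}$--neighborhoods of $Z_j\setminus K'$. In particular, it vanishes near $\overline K$.
\end{enumerate}
\end{lema}
\begin{proof}
Take cutoffs $0\le\zeta_j\le1$ that equal $1$ on $Z_j\setminus K'$, are supported in its $2^{-j-3}$--neighborhood, and satisfy $\|\zeta_j\|_{C^k}\le C_k2^{jk}$. Let $\chi=C_0\sum_js_j\zeta_j$, and let $\chi_N$ be the partial sums. Then (b) and (c) hold, and $\chi,|\T|\le\frac12$ for small $s$. Outside $K'$ we have $|\T|\le\chi$, which gives (a). On $K'$, write $\T=t_1\Sh+t_2\mathsf N$. Since $0\le1-\chi-t_1\le1-t_1$, we get $|(1-\chi)\Sh-\T|\le|\Sh-\T|\le1$.
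\end{proof}

Finally, for $w>0$ we fix a smooth function $0\le\theta_w\le1$ such that, outside the disc of radius $w$ about the origin,
\[
\theta_w=1\ \text{ if }16|y|\le15|x|,\qquad\theta_w=0\ \text{ if }16|x|\le15|y|.
\]

\section{Recovering the fluid's pressure}\label{s:rec}
For two disjoint open sets $H$ and $Y_0$, the \emph{pressure drop} is
\begin{equation}\label{drop}
\ell(p)=\frac1{|H|}\int_Hp-\frac1{|Y_0|}\int_{Y_0}p .
\end{equation}

\begin{teo}\label{th:main}
Let $M\in\R$. There are an open square $H\subset D_0$, a nonempty open set $Y_0\subset D_0\setminus H$, and smooth solutions $(\bu_n^\pm,\bq_n^\pm,p^\pm)$ supported in $D_0$, with forces $\ff_n^\pm$, such that:
\begin{enumerate}[(i)]
\item $\ff_n^+$ and $\ff_n^-$ converge in $C^\infty$ to the same force $\ff$. Also $\bu_n^\pm$ and $\bq_n^\pm$ converge in $C^\infty$.
\item Each set $Y(\bu_n^\pm)$ is connected and contains $Y_0\cup H$.
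\item $p^-\equiv0$, while $p^+=0$ in $Y_0$ and $p^+=M$ in $H$.
\item Every multiplier $\bq$ and every pressure $p$ satisfy
\begin{align*}
\bq&=\Sh\ \text{ in }H,&\ell(p)&=M&&\text{for the force }\ff_n^+,\\
\bq&=-\Sh\ \text{ in }H,&\ell(p)&=0&&\text{for the force }\ff_n^-.
\end{align*}
\end{enumerate}
\end{teo}
\begin{proof}
\emph{Step 1: four cascades.} Let $Q(x,y)=(-y,x)$, and note that $\D(-\psi\circ Q^{-1})=(\D\psi)\circ Q^{-1}$ for every $\psi$. We define
\[
\phi_0=\sum_{k=0}^3(-1)^k\,\Phi\circ Q^{-k},\qquad\text{so that}\qquad\D\phi_0=\sum_{k=0}^3(\D\Phi)\circ Q^{-k}.
\]
We shorten the bands by setting
\begin{gather*}
\tilde U_0=(-60,60)\times(-\tfrac12,\tfrac12),\qquad\tilde W_0=[-60.5,60.5]\times[-1,1],\\
\tilde U_j=U_j\cap\{x>49\},\qquad\tilde W_j=W_j\cap\{x\ge48\}\qquad(j\ge1).
\end{gather*}
Let $K=\bigcup_{j,k}Q^k\tilde U_j$, $K'=\bigcup_{j,k}Q^k\tilde W_j$ and $Z_j=\bigcup_kQ^kR_j$.

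We claim that $|\Sh-\D\phi_0|\le1$ on $K'$ for small $s$. By symmetry, it suffices to consider $\tilde W_j$ for $j\ge1$ and $\tilde W_0\cap\{x\ge0\}$. By (G1), the three rotated copies of $\Phi$ are supported in $\{x\le40\}$, and they vanish on $\tilde W_0\cap\{x\ge20\}$. So Lemma \ref{l:cascade} proves the claim except on $[0,20]\times[-1,1]$. There $|\D\phi_0|\le Cs$, and
\[
(\phi_0)_{xy}=s\big(1+A'(-x)+2B'(x)\big)\ge s,
\]
because $A'(-x)=1$ wherever $B'(x)\ne0$. The claim follows from \eqref{disc}.

Condition \eqref{sep} holds too. For the bands of index $i\le j+1$ it follows from (G4). For $i\ge j+2$ it follows from (G3) within one copy, and from the gap $40<x<49$ between different copies. We fix a small $s$ that is a negative power of $2$, and take $\chi,\chi_N$ from Lemma \ref{l:slack} with $\T=\D\phi_0$.

\emph{Step 2: amplification at the origin.} In the disc of radius $\frac12$ about the origin we have $\chi=0$ and $\D\phi_0=4s\Sh$. Let $\psi_1,\psi_2$ be the functions of Lemma \ref{l:bump} in the Appendix, with $\kappa\Delta\psi_2=M$ near the origin.

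Suppose that $\D\phi=t\Sh$ in a disc about the origin, with $0<t\le1$. Add to $\phi$ the function $tr^2\psi_1(\cdot/r)$, with $r$ so small that it is supported in this disc. In the disc, the new function satisfies $|\Sh-\D\phi|\le(1-t)+t=1$, and near the origin $\D\phi=2t\Sh$. Starting from $\phi_0$, we repeat this until $t=1$. Next we add $r^2\psi_2(\cdot/r)$, supported where $\D\phi=\Sh$, and then we double $t$ once more. With $\T_0=(1-\chi)\Sh$, the resulting $\phi\in C_c^\infty(\R^2)$ satisfies
\begin{equation}\label{both}
|\T_0|\le1,\qquad|\T_0-\D\phi|\le1\qquad\text{in }\R^2.
\end{equation}
Moreover, for some $w<\frac16$,
\begin{equation}\label{centre}
\D\phi=2\Sh,\qquad\kappa\Delta\phi=M\qquad\text{in the disc of radius }3w.
\end{equation}
We put $H=(-w,w)^2$.

\emph{Step 3: two multipliers for one force.} With $\theta=\theta_w$, let
\[
\bq^+=\theta\T_0+(1-\theta)(\D\phi-\T_0),\qquad\bq^-=\theta(\T_0-\D\phi)-(1-\theta)\T_0 .
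\]
Then $\bq^+-\bq^-=\D\phi$. Let $\bq^{+,N}$ be obtained from $\bq^+$ by replacing $\chi$ with $\chi_N$ in the first summand only. Let $\bq^{-,N}$ be obtained from $\bq^-$ by doing so in the second summand only. By \eqref{both} and convexity, all these fields have norm at most $1$, and $\bq^{\pm,N}\to\bq^\pm$ in $C^\infty$. In the disc of \eqref{centre}, $\bq^{\pm,N}=\pm\Sh$.

The union of the four rotations by $Q^k$ of the set
\[
\big([0,52]\times[-13,13]\big)\cup\big([52,84]\times[-43,43]\big)\cup\big([46,52]\times\{25\le|y|\le43\}\big)
\]
is a simple polygon. Rounding its corners within distance $1$ of the vertices gives a smooth Jordan domain $P$. It contains the supports of $\phi$ and $\chi$. Let $X=X_0\cup(-X_0)$, where
\[
X_0=\tilde W_0\cup\big([48.5,49.5]\times[24,44]\big)\cup\big([49,80]\times[29,40]\big)\cup\big([59,80]\times[-44,44]\big).
\]
The set $X$ meets $\partial P$ only at interior points of horizontal segments, and $QX$ only at interior points of vertical ones.

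Take $\bu_0$ from Lemma \ref{l:base} with $D\supset X$, and put $Y_0=D\setminus\overline P$. We insert $\bq^\pm$ and $\bq^{\pm,N}$ in the plug and keep their names. We use a single layer, so thin that it avoids the supports of $\phi$ and $\chi$ and that Remark \ref{r:insert} applies to $X$ and $QX$. Set $p^-=0$ and $p^+=\kappa\Delta\phi$, so that (iii) holds. By \eqref{airy}, the two smooth solutions $(\bu_0,\bq^\pm,p^\pm)$ have the same force $\ff$.

\emph{Step 4: opening the bands.} Fix $N$ and an odd $i\ge N+2$. Starting from $(\bu_0,\bq^{+,N})$, we open the following rectangles, in this order:
\begin{enumerate}[(1)]
\item $(48.5,49.5)\times(24,44)$ and $L_i\cap\{|y|<44\}$, whose ends lie in $Y_0$;
\item $\tilde U_j\cap\{y>-44\}$ for $j=i-1,\dots,1$;
\item the images of all the preceding rectangles under $Q^2$;
\item $(-60,60)\times(-w,w)$.
\end{enumerate}
In (2), one end lies in the previously opened band, by (G4). The other end lies in $Y_0$ if $j$ is odd, and in the first rectangle of (1) if $j$ is even. The ends of (4) lie in the two bands of index $1$.

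It remains to check the hypothesis of Lemma \ref{l:open} on the multiplier. The closures of these rectangles lie in $X$. The function $\chi_N$ vanishes near them: for the rectangles contained in $K$ this is Lemma \ref{l:slack}(c), and for those in (1) and their images we also use (G1)--(G3). Further, $\theta=1$ near each of their points outside the disc of \eqref{centre}. By Remark \ref{r:insert}, $\bq^{+,N}=\Sh$ near their intersection with $\overline P$, as required.

We obtain a smooth state $(\bu_N^+,\bq_N^+)$ within $1/N$ of $(\bu_0,\bq^{+,N})$ in $C^N$. Its yielded set is connected and contains $Y_0\cup H$. Since $H$ is reached only by the last opening, $\bq_N^+=\Sh$ in $H$. In the same way, starting from $(\bu_0,\bq^{-,N})$ and opening the images of these rectangles under $Q$, we obtain $(\bu_N^-,\bq_N^-)$ with $\bq_N^-=-\Sh$ in $H$. All supports stay in a fixed disc.

The smooth solutions $(\bu_N^\pm,\bq_N^\pm,p^\pm)$ converge in $C^\infty$ to $(\bu_0,\bq^\pm,p^\pm)$, so their forces converge to $\ff$. This proves (i) and (ii). Finally, (iv) follows from \eqref{uniq}.
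\end{proof}

\begin{coro}\label{c:sel}
No map that assigns to each force in $\mathcal C$ one of its pressures, or one of its multipliers, is continuous into the space of distributions. Moreover, let $\mathcal P:\mathcal C\to L^1(\Omega)$ be any continuous map. On the compact set formed by $\ff$ and the forces $\ff_n^\pm$, its error in the pressure drop satisfies
\[
\lim_{n\to\infty}\max\big\{|\ell(\mathcal P\ff_n^+)-M|,\ |\ell(\mathcal P\ff_n^-)|\big\}\ge\frac{|M|}2 .
\]
\end{coro}
\begin{proof}
Take $M\ne0$ and test functions $\xi_H\in C_c^\infty(H)$, $\xi_0\in C_c^\infty(Y_0)$ of integral one. For $\ff_n^\pm$, every multiplier has $\int\bq\,\xi_H=\pm\Sh$. By \eqref{uniq} and (iii), every pressure has $\int p\,(\xi_H-\xi_0)$ equal to $M$ or $0$, respectively. This contradicts continuity at $\ff$. The last claim holds because $\ell(\mathcal P\ff_n^\pm)\to\ell(\mathcal P\ff)$.
\end{proof}

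In particular, if finitely many derivatives of the force are known to finite precision, then near $\ff$ no procedure can guarantee an error below $|M|/2$ in the pressure drop.

\begin{remark}
The shear rate in $H$ tends to zero as $n\to\infty$. This is unavoidable, because $\bu_n^+$ and $\bu_n^-$ have the same limit and shear $H$ in opposite directions. The plastic stress $\pm g\Sh$ and the pressure drop do not depend on $n$.
\end{remark}

\subsection{Pressure in the Exact Penalization}
We now return to the question of estimating $\sigma_0$, raised for the regularized model in \cite[Remark 2]{GLM}.

\begin{coro}
For every $M>0$ there are forces $\ff_n\to\ff$ in $\mathcal C$ such that
\[
\sigma_0(\ff)=0,\qquad\frac M2\le\inf_n\sigma_0(\ff_n)\le\sup_n\sigma_0(\ff_n)<\infty.
\]
Hence there are no continuous function $\Sigma:\mathcal C\to[0,\infty]$ and constant $C$ with $\sigma_0\le\Sigma\le C(1+\sigma_0)$.
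\end{coro}
\begin{proof}
Take $\ff_n=\ff_n^+$ in Theorem \ref{th:main}. The zero function is a pressure for $\ff$, and the bounded function $p^+$ is a pressure for every $\ff_n$. Every pressure for $\ff_n$ satisfies $2\|p\|_{L^\infty}\ge\ell(p)=M$. Proposition \ref{p:exact} gives the first claim. A function $\Sigma$ as above would satisfy $M/2\le\Sigma(\ff)\le C$, which fails for large $M$.
\end{proof}

\section{Convergence Analysis}\label{s:conv}
Corollary \ref{c:sel} excludes error bounds that are uniform on compact sets of smooth forces. It leaves room for a rate whose constant depends arbitrarily on the force. To exclude this too, we place infinitely many pairs of competing cascades in one plug. For the force to remain smooth, we need a version of the construction that is small in $C^\infty$.

\begin{lema}\label{l:switch}
Let $G=[-100,100]^2$ and $H=(-\frac12,\frac12)^2$. For every small $s$ there are smooth $\phi$ and $\bq^\pm$, with $|\bq^\pm|\le1$ and $\bq^+-\bq^-=\D\phi$, that have the following properties.
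\begin{enumerate}[(a)]
\item $\phi$ and $\bq^\pm-\Sh$ are supported in the interior of $G$ and tend to $0$ in $C^\infty$ as $s\to0$. In $H$, $\Delta\phi$ is a positive constant.
\item Let $\Gamma=[-100,100]\times[-l,l]$ with $l>100$. Let $(\bu,\bq)$ be a smooth state whose yielded set $Y$ is connected, contains the horizontal sides of $\Gamma$ and does not meet $G$. Assume that, for one of the signs, $\bq=\bq^\pm$ near $\Gamma\setminus Y$. Then $(\bu,\bq)$ is a limit in $C^\infty$ of smooth states whose yielded sets $Y'$ are connected and satisfy $Y\cup H\subset Y'\subset Y\cup\Gamma$. Their multipliers equal $\bq$ outside a compact subset of $Y\cup\Gamma$, and their velocities equal $\bu$ outside the convex hull of $Y$.
\end{enumerate}
\end{lema}
\begin{proof}
Let $\iota(x,y)=(-y,-x)$. Composition with $\iota$ preserves both sides of the second inequality in \eqref{disc}. Take $\xi\in C_c^\infty((-8,8)^2)$ with $\xi=x^2+y^2$ on $[-3,3]^2$, and set
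\[
\phi=\Phi-\Phi\circ\iota+s^{3/2}\xi .
\]
On $[-8,8]\times[-2,2]$ we have, with $c=A(0)$,
\begin{equation}\label{hub}
\Phi-\Phi\circ\iota=s\big((x+c)y+(c-y)B(x)\big).
\end{equation}
This function is affine on $[-2,2]^2$. Hence $\D\phi=0$ and $\Delta\phi=4s^{3/2}$ there.

Let $K=\bigcup_jU_j$ and $K'=\bigcup_jW_j$. We claim that $|\Sh-\D\phi|\le1$ on $K'$. The support of $\Phi\circ\iota$ lies in $\iota R_0\cup\iota\Pi$, where
\[
\iota R_0=[-8,8]\times[-61,20],\qquad\iota\Pi=[-40,10]\times[-80,-55].
\]
By (G2), this set meets $K'$ only in $[-8,8]\times[-1,1]$, and so does the support of $\xi$. Elsewhere on $K'$, Lemma \ref{l:cascade} applies. In that rectangle we use \eqref{hub}, with $1-B'=b^2$ and $B''=-2bb'$. For $|x|\le3$ we get $\phi_{xy}=sb^2$ and $|\D\phi|^2\le Cs^2b^2$. For $3\le|x|\le8$ we get $\phi_{xy}\ge s/C-Cs^{3/2}$ and $|\D\phi|\le Cs$. The claim follows from \eqref{disc}. The sign of $\xi$ played no role, so the same argument applied to $-\phi\circ\iota$ gives $|\Sh+\D\phi|\le1$ on $\iota K'$.

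Let $Z_0=(R_0\cup\iota R_0)\setminus(-2,2)^2$ and $Z_j=R_j\cup\iota R_j$ for $j\ge1$. Condition \eqref{sep} follows from (G2)--(G4) and the position of $\iota R_0\cup\iota\Pi$. Lemma \ref{l:slack} gives $\chi^+,\chi_N^+$ for $(K,K',\D\phi)$, and $\chi^-,\chi_N^-$ for $(\iota K,\iota K',-\D\phi)$. With $\theta=\theta_1$, define
\begin{align*}
\bq^+&=\theta(1-\chi^+)\Sh+(1-\theta)\big((1-\chi^-)\Sh+\D\phi\big),\\
\bq^-&=\theta\big((1-\chi^+)\Sh-\D\phi\big)+(1-\theta)(1-\chi^-)\Sh .
\end{align*}
These fields have norm at most $1$, their difference is $\D\phi$, and (a) holds.

We prove (b) for the sign $+$. Replace $\chi^+$ by $\chi_N^+$ in $\bq^+$, which gives a field $\bq^{+,N}$ of norm at most $1$. Since $Y\cap G=\emptyset$, making this change in $\bq$ gives a smooth state, as close to $(\bu,\bq)$ as we wish. Fix $i\ge N+2$. Then $\bq^{+,N}=\Sh$ near $\overline{L_i}$ and near every $\overline{U_j}$. Indeed, $\chi_N^+$ vanishes near these sets. Outside the closed $\frac18$--neighborhood $Z$ of $\bigcup_jZ_j$, also $\chi^-$ and $\D\phi$ vanish. A point of these sets that belongs to $Z$ either lies within $\frac18$ of $\Pi$, or satisfies $|y|\le\frac12$ and $|x|\ge\frac{15}8$. In both cases $\theta=1$ near it.

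We now open the two rectangles $\{90<\pm x<92\}\times(-l,l)$. Then we open $L_i,U_{i-1},\dots,U_0$, each intersected with $(-91,91)\times(-l,l)$. By (G4), the ends of each rectangle are already yielded, and the last one contains $H$. For the sign $-$, we truncate $\chi^-$ in $\bq^-$ and use $\iota L_i,\iota U_{i-1},\dots,\iota U_0$.
\end{proof}

\begin{teo}\label{th:slow}
Let $\mathcal P_k:\mathcal C\to L^1(\Omega)$, $k\in\mathbb N$, be any continuous maps, and let $\varrho_k>0$ tend to zero. There is a smooth solution $(\bu,\bq,p)$ supported in $D_0$, with force $\ff$ and connected yielded set $Y$, such that
\[
\limsup_{k\to\infty}\frac{\|\mathcal P_k\ff-p\|_{L^1(Y)/\R}}{\varrho_k}=\infty .
\]
The same holds for every other pressure for $\ff$.
\end{teo}
\begin{proof}
We use a gliding hump argument. Let $P$ be the rectangle $(-2,3)\times(-1,1)$ with slightly rounded corners. Take $\bu_0$ from Lemma \ref{l:base} with $D\supset[0,1]\times[-2,2]$, and put $Y_0=D\setminus\overline P$. By scaling, we may assume that $D_0$ contains the support of this state.

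For $i\ge1$, let $I_i=[2\cdot4^{-i},3\cdot4^{-i}]$. Let $G_i$ be the square centered on the $x$--axis whose projection is $I_i$. We move the objects of Lemma \ref{l:switch} from $G$ to $G_i$ by a homothety, scaling $\phi$ so that its Hessian is preserved. This gives $\phi_i$, $\bq_i^\pm$ and $H_i$. We choose the parameter $s$ for $G_i$ so small that $\bq_i^\pm-\Sh$ and $\Delta\phi_i$ have $C^i$--norm at most $2^{-i}$. Let $m_i>0$ be the value of $\kappa\Delta\phi_i$ in $H_i$, and let $\ell_i$ be the drop \eqref{drop} between $H_i$ and $Y_0$.

Let $\bq_0$ be obtained by inserting $\Sh+\sum_i(\bq_i^--\Sh)$ in the plug, and let $p_0=0$. We construct smooth solutions $(\bu_i,\bq_i,p_i)$, with forces $\ff_i$ and increasing connected yielded sets $Y_i$, such that
\begin{equation}\label{inv}
Y_i\cap(I_j\times[-1,1])=\emptyset,\qquad\bq_i=\bq_j^-\ \text{ near }I_j\times[-1,1]\qquad\text{for all }j>i.
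\end{equation}
We also construct nested closed neighborhoods $\mathcal B_i$ of $(\bu_i,\ff_i)$ in $\mathcal C\times\mathcal C$. For $i=0$, \eqref{inv} follows from Remark \ref{r:insert}, and we take $\mathcal B_0=\mathcal C\times\mathcal C$.

Suppose that step $i-1$ is complete. Choose $k_i\ge i$ with
\[
i\varrho_{k_i}\le\tfrac14m_i\min(|H_i|,|Y_0|).
\]
By \eqref{inv} and \eqref{airy}, the triples
\[
(\bu_{i-1},\bq_{i-1},p_{i-1})\quad\text{and}\quad(\bu_{i-1},\ \bq_{i-1}+\D\phi_i,\ p_{i-1}+\kappa\Delta\phi_i)
\]
are smooth solutions with the same force $\ff_{i-1}$. Their drops $\ell_i$ differ by $m_i$. We select one of them, with pressure $p_i$, such that $|\ell_i(\mathcal P_{k_i}\ff_{i-1}-p_i)|\ge m_i/2$.

Apply Lemma \ref{l:switch}(b) to the selected state in the rectangle $I_i\times[-2,2]$. We obtain a state $(\bu_i,\bq_i)$ with $Y_i\supset Y_{i-1}\cup H_i$ that satisfies \eqref{inv}. We take this perturbation smaller than $2^{-i}$ in $C^i$. We also take it so small that $(\bu_i,\ff_i)$ is interior to $\mathcal B_{i-1}$ and $|\ell_i(\mathcal P_{k_i}\ff_i-p_i)|>m_i/4$. Let $C_i$ be the compact set of points at distance at least $1/i$ from $\R^2\setminus Y_i$. By continuity, there is a closed neighborhood $\mathcal B_i\subset\mathcal B_{i-1}$ of $(\bu_i,\ff_i)$ such that
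\begin{equation}\label{keep}
|\ell_i(\mathcal P_{k_i}\ff-p_i)|\ge\frac{m_i}4\quad\text{and}\quad\E\bu\ne0\text{ on }C_i\qquad\text{for all }(\bu,\ff)\in\mathcal B_i .
\end{equation}

Consecutive triples differ by $O(2^{-i})$ in $C^i$. They therefore converge in $C^\infty$ to a smooth solution $(\bu,\bq,p)$, whose force $\ff$ satisfies $(\bu,\ff)\in\mathcal B_i$ for all $i$. Its yielded set $Y$ lies in $\bigcup_iY_i$ and contains every $C_i$. Thus $Y=\bigcup_iY_i$, which is connected. The later changes of the pressure vanish in $H_i\cup Y_0$, so $\ell_i(p)=\ell_i(p_i)$. By \eqref{keep},
\[
\|\mathcal P_{k_i}\ff-p\|_{L^1(Y)/\R}\ge\min(|H_i|,|Y_0|)\,|\ell_i(\mathcal P_{k_i}\ff-p)|\ge i\varrho_{k_i}.
\]
The last assertion follows from \eqref{uniq}.
\end{proof}

Combining Theorem \ref{th:slow} with Proposition \ref{p:quad} gives the following result.

\begin{coro}
Let $\beta_k,\nu_k\in(0,\infty]$ tend to infinity, with $\min(\beta_k,\nu_k)<\infty$, and let $\varrho_k>0$ tend to zero. There is a force in $\mathcal C$, with a smooth solution and a connected yielded set $Y$, for which $\|p_{\beta_k,\nu_k}-p\|_{L^1(Y)/\R}$ tends to zero but is not $O(\varrho_k)$.
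\end{coro}

\begin{remark}
Theorem \ref{th:slow} equally covers the $k$-th pressure iterate of any algorithm composed of continuous linear solves and proximal maps, with or without a discretization on the $k$-th mesh. On the other hand, \eqref{energy} gives the order $(\beta^{-1}+\nu^{-1})^{1/2}$ in each Lipschitz domain $O\Subset Y$, with a constant that depends on $O$ and on $\min_{\overline O}|\E\bu|$. Our results show that smoothness of the data, and even of the solution, cannot replace information of this kind on the flow.
\end{remark}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{l:base}]
Let $r=(x^2+y^2)^{1/2}$, and let $\rho$ be the signed distance to $\partial P$, positive outside. Let $F$ map the exterior of $P$ conformally onto the exterior of the unit disc, fixing infinity. By the Kellogg--Warschawski theorem \cite[Ch.~3]{Pom}, $F$ is smooth up to $\partial P$ with $F'\ne0$. So $\gamma=\log|F|$ has no critical points. For small $\delta,\varepsilon>0$ we have $\nabla\rho\cdot\nabla\gamma>0$ and $\gamma\ge\varepsilon\rho$ where $0\le\rho\le\delta$. For large $R$ we have $\partial_r\gamma>0$ and $\gamma\le r$ where $r\ge R-2$.

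We pass from $\varepsilon\rho$ to $\gamma$ in $\{\delta/2\le\rho\le\delta\}$, with a cutoff that is monotone in $\rho$. We pass from $\gamma$ to $r$ in $\{R-2\le r\le R-1\}$, with a cutoff that is monotone in $r$. By the inequalities above, the resulting smooth function $d$ on $\{\rho\ge-\delta\}$ has no critical points. It is positive exactly outside $\overline P$.

Let $h(t)=e^{-k/t}$ for $t>0$ and $h(t)=0$ otherwise. The field $\bv=h(d)\curl d$, extended by zero in $P$, is smooth and divergence free, and
\[
\E\bv=h'(d)\,\big(\mathsf M+k^{-1}d^2\,\E\curl d\big),
\]
where $\mathsf M$ is the symmetric part of $\curl d\otimes\nabla d$. Since $|\mathsf M|=|\nabla d|^2/\sqrt2>0$, for large $k>R+1$ the bracket does not vanish in $\{\rho\ge-\delta,\ r\le R+1\}$. There we let $\bq_*$ be the bracket divided by its norm. Near an interior point of a horizontal segment of $\partial P$, $d$ is an affine function of $y$, so $\bq_*=\Sh$. Near one of a vertical segment we get $\bq_*=-\Sh$.

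For $r\ge R-1$ we have $\bv=\omega(r)(y,-x)$ with $\omega=h(r)/r$, and $\E\bv=r\omega'\mathsf M$. Moreover, $\omega'>0$ and $\bq_*=\sqrt2\,\mathsf M$ for $R-1\le r\le R+1$. We modify $\omega$ smoothly for $r>R$, so that $\omega'>0$ on $[R,R+1)$ and $\omega$ is constant afterwards. Then $\bu_0=\bv-\omega(R+1)(y,-x)$ has compact support, and its yielded set is $D\setminus\overline P$ with $D=\{r<R+1\}$. Finally, we extend $\bq_*$ by $\sqrt2\,\mathsf M$ outside $D$ and multiply it by a cutoff that is compactly supported in $\{\rho>-\delta\}$ and equals $1$ near $\overline D\setminus P$.
\end{proof}

\begin{lema}\label{l:bump}
For every $c\in\R$ there are $\psi_1,\psi_2\in C_c^\infty(\R^2)$ with $|\D\psi_1|\le1$ and $|\D\psi_2|\le1$, such that $\psi_1=xy$ and $\psi_2=c(x^2+y^2)$ near the origin.
\end{lema}
\begin{proof}
Let $\eta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ near $+\infty$. We choose it concave where $\eta\ge\frac12$, with $|\eta'|,|\eta''|\le1$. Write $z=x+iy=re^{i\vartheta}$, so that $|\D\psi|=2|\partial_{\bar z}^2\psi|$. For $\psi_1=\eta(\log r)\,xy$ we compute
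\[
2\partial_{\bar z}^2\psi_1=i\Big(\eta+\tfrac34\eta'+\tfrac18\eta''-e^{4i\vartheta}\big(\tfrac18\eta''-\tfrac14\eta'\big)\Big).
\]
Since $|t_1|+|t_2|=\max|t_1\pm t_2|$ for real numbers, it follows that
\[
|\D\psi_1|\le\max\big\{|\eta+\eta'|,\ |\eta+\tfrac12\eta'+\tfrac14\eta''|\big\}\le1 .
\]
For $\psi_2=c\,\eta(\varepsilon\log r)\,r^2$ we have $|\D\psi_2|=|c|\,|\varepsilon\eta'+\frac12\varepsilon^2\eta''|$, which is at most $1$ for small $\varepsilon>0$.
\end{proof}

\end{document}
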